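# THE OPTIMAL TRADE-OFF BETWEEN REGRET AND VIOLATION IN SAFE LEARNING WITH NOISE-FREE KERNEL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To compete with the best safe policy, a learner must try actions whose safety is uncertain. We determine how much violation this requires in the following setting. Costs are observed exactly and differ from a known prior mean by a function in the unit ball of a kernel space. Transitions and rewards are known, and regret does not cancel between episodes. For every bounded kernel and every nondecreasing measure of violation, one functional of the Gaussian Process (GP) posterior characterizes the minimax violation under a regret budget $R$. The characterization holds up to a constant rescaling of violations and a factor depending only on the horizon and the number of actions. The upper bound is attained by solving one quadratic program per episode. For Matérn-$\nu$ kernels in dimension $d$, with fixed horizon and action set and $1\le R\le N/32$, the optimal total violation over $N$ episodes has order $N^{1-\nu/d}/\sqrt R$ if $\nu<d/2$, and $(N/R)^{1-\nu/d}$ if $d/2<\nu<d$.

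## 1 INTRODUCTION

Safe reinforcement learning (RL) with almost sure constraints seeks a high-reward policy whose cost stays below a threshold at every step. When costs are unknown, finding that policy can itself be unsafe.

The paper *Safe Learning through Controlled Expansion of Exploration Set* (Anonymous) addresses this problem with an algorithm called LearnSEES. It fits a noise-free GP to the observed costs, builds an exploration set from the predictions, and occasionally tries unexplored actions at random. The paper states asymptotic convergence and an $O(\log N)$ regret bound. Its analysis, however, does not use the GP. It waits until all relevant state-action pairs have been tried, at a cost proportional to $|\mathcal S|^2|\mathcal A|^2$. The safety benefit of prediction is shown only in experiments.

Other work falls mainly into two groups. Pessimistic methods play only certified actions and compete within a region that can be certified (Sui et al., 2015; Turchetta et al., 2016). Optimistic methods admit every plausibly safe action and compete with the best safe policy, both in tabular models (Xiong et al., 2023) and with kernels (Xu et al., 2023; Wei et al., 2024). Zuo et al. (2026) give instance-dependent tabular regret bounds. With exact observations, the violation of optimism is controlled by a sum of posterior standard deviations. For Matérn kernels with $\nu<d$, this sum is $\tilde O(N^{1-\nu/d})$ (Iwazaki, 2025). To our knowledge, this is the best guarantee available in our setting that does not depend on $|\mathcal S|$.

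The closest trade-offs come from apple tasting, where a binary label is revealed only when an item is accepted (Helmbold et al., 2000; Raman et al., 2024). Those results count mistakes in single decisions. They do not cover real-valued costs or planning.

This leaves two questions:

- **Limits of prediction:** how little violation is compatible with a given regret, when the state space is too large to enumerate?
- **Choice of risks:** how often should a learner try a pair that the GP considers unsafe but has not ruled out?

Our contributions, under the assumptions of Section 2, are as follows. (1) We prove a lower bound for every learner, bounded kernel and nondecreasing violation loss. (2) We give one algorithm that matches it for all such losses at once, up to a constant rescaling of violations and factors independent of $N$, $R$, $|\mathcal S|$ and the kernel. (3) For Matérn kernels we compute the trade-off, with lower bounds that hold under the uniform restarts of LearnSEES. For example, take $d=2$, $\nu=1/2$, and a fixed horizon and action set. Logarithmic regret then forces total violation $\tilde\Omega(N^{3/4})$, while our algorithm keeps both quantities at the optimal level $O(N^{1/2})$.

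## 2 PROBLEM FORMULATION

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, horizon $T$, and rewards in $[0,1]$. A pair $e=(s,a)$ is *safe* if $c(e)\le\epsilon$, where $\epsilon$ is the risk threshold.

In episode $n$, the learner sees a start state $s_{n,1}$ and deploys a possibly randomized policy $\pi_n$. It observes the exact cost of each pair played. A policy may stop early, as LearnSEES does on leaving its exploration set. Start states come from an arbitrary process and are revealed one at a time.

**Assumption 2.1.** *Transitions and rewards are known.*

This isolates the cost of learning safety. It strengthens our lower bounds and restricts our upper bounds.

Fix a kernel $k$ on a set $\mathcal X$, with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$.

**Assumption 2.2.** *Each pair either has a known cost, or has cost $c(e)=\mu_0(e)+f(x_e)$. The prior mean $\mu_0(e)$ and the feature $x_e\in\mathcal X$ are known. The function $f\in\mathcal H$ is unknown and satisfies $\|f\|\le1$.*

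Let $V^*$ be the optimal value among policies that almost surely play only safe pairs. A *loss* is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$. Define

$$\mathrm{Regret}(N)=\mathbb E\sum_{n=1}^N\big(V^*(s_{n,1})-V^{\pi_n}(s_{n,1})\big)_+,\qquad
\mathrm{Viol}_\ell(N)=\mathbb E\sum_{n=1}^N\sum_t\ell\big((c(s_{n,t},a_{n,t})-\epsilon)_+\big).$$

The positive part in the regret prevents rewards from unsafe episodes from offsetting other losses (Efroni et al., 2020). The loss $\ell(v)=v$ gives the *total violation*. The loss $\ell(v)=\mathbf 1\{v\ge\gamma\}$ counts violations of size at least $\gamma$.

For $z=(t,s,a)$, let $\lambda^\pi(z)$ be the probability that $\pi$ plays $(s,a)$ at step $t$ from a given start state. Put $\Lambda(z)=\max_\pi\lambda^\pi(z)$. The MDP has *width at most $W$* if $\sum_z\Lambda(z)\le W$ for every start state. This is the coverability of Xie et al. (2023), summed over steps.

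Comparison with the uniformly random policy shows that $W=\sum_{t=1}^T|\mathcal A|^t$ is always valid, whatever $|\mathcal S|$ is. In a planar gridworld with local moves, one can take $W=O(|\mathcal A|T^3)$.

## 3 ALGORITHM

The algorithm measures how many posterior standard deviations separate a pair from safety. It then limits the probability of playing that pair in proportion to the inverse square of this number.

### 3.1 PREDICTION

Let $\mathcal H_n$ be the span of $k(x_e,\cdot)$ over the pairs played before episode $n$. Let $f_n$ be the orthogonal projection of $f$ onto $\mathcal H_n$, which is determined by the observations. The noise-free GP posterior is

$$\mu_n(e)=\mu_0(e)+f_n(x_e),\qquad \sigma_n(e)=\operatorname{dist}\big(k(x_e,\cdot),\mathcal H_n\big).$$

For a pair of known cost, set $\mu_n(e)=c(e)$ and $\sigma_n(e)=0$.

### 3.2 EXPLORATION SET

Define the *score* and the exploration set by

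$$\zeta_n(e)=\min\{\alpha\ge0:\mu_n(e)-\alpha\sigma_n(e)\le\epsilon\},\qquad S_n=\{e:\zeta_n(e)\le1\},\tag{1}$$

with $\min\emptyset=\infty$. A triple $z=(t,s,a)$ inherits the score and reward of $(s,a)$.

### 3.3 POLICY UPDATE AND DEPLOYMENT

Let $\mathcal D_n$ be the polytope of occupancy measures $\lambda^\pi$ of policies that start at $s_{n,1}$ and play only pairs in $S_n$. It is nonempty because stopping is allowed. We solve

$$\lambda_n\in\arg\max_{\lambda\in\mathcal D_n}\ \sum_z\Big(r(z)\lambda(z)-\frac{R}{2T}\,\frac{\zeta_n(z)^2\lambda(z)^2}{\Lambda(z)}\Big).\tag{2}$$

Such sums range over the triples with $\Lambda(z)>0$ whose pair lies in $S_n$.

---

**Algorithm 1** Score-Penalized Exploration

1. **Input:** regret budget $R$.
2. **for** $n=1,2,\dots$ **do**
3. &emsp;Update the GP, and compute $\zeta_n$ and $S_n$ by (1).
4. &emsp;Observe $s_{n,1}$ and solve (2).
5. &emsp;Deploy the Markov policy with occupancy measure $\lambda_n$ and record the costs.
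6. **end for**

---

The algorithm uses neither $N$ nor $\ell$. Setting $R=0$ recovers optimism. The idea of randomizing so that regret is paid for by information comes from inverse-gap weighting and the decision-estimation framework (Abe & Long, 1999; Foster et al., 2021).

## 4 THEORETICAL ANALYSIS

We first define the complexity measure, then state the lower and upper bounds. For a sequence $x_1,\dots,x_K\in\mathcal X$, let $\varsigma_j$ denote the posterior standard deviation at $x_j$ given exact observations at $x_1,\dots,x_{j-1}$.

**Definition 4.1.** *For real $N,m\ge1$ and $b>0$, let*

$$\Psi_\ell(N,m;b)=\sup\Big\{\sum_{j=1}^K\ell(b\,u_j\varsigma_j):\ K\le N,\ x_j\in\mathcal X,\ u_j\in[0,1],\ \sum_{j=1}^Ku_j^2\le m\Big\}.$$

To interpret this, take $\ell(v)=\mathbf 1\{v\ge\gamma\}$ and $b=1$. For $m=N$, it is the length, capped at $N$, of the longest sequence with all $\varsigma_j\ge\gamma$. This is a noise-free form of the eluder dimension (Russo & Van Roy, 2013). For $m=1$, it is the largest number of errors of size at least $\gamma$ that GP interpolation can make in $N$ rounds on the unit ball of $\mathcal H$. The regret budget selects a point between these two quantities.

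### 4.1 LOWER BOUND

**Theorem 1** (Unavoidable Violation). *Fix a kernel, a loss, a horizon $T$, and $1\le R\le N/32$. Consider all instances satisfying Assumptions 2.1 and 2.2 with two actions, deterministic transitions, and width at most $2T$. If a learner has $\mathrm{Regret}(N)\le R$ on each of them, then over these instances*

$$\sup\ \mathrm{Viol}_\ell(N)\ \ge\ \tfrac1{400}\,\Psi_\ell\big(N,\,N/R;\,\tfrac19\big).$$

The proof is in Appendix A.2. The construction chooses the prior mean and the sequence of start states.

The idea is that a pair of score $u$ can turn out safe by using about $u^2$ of the squared norm of $f$. The learner can therefore refuse it only about $Ru^2$ times before trying it. Since there are $N$ episodes, the scores of the pairs it can be forced to try satisfy $\sum_ju_j^2\lesssim N/R$.

### 4.2 UPPER BOUND

**Theorem 2** (Matching Guarantee). *Suppose Assumptions 2.1 and 2.2 hold, the width is at most $W$, and $0<R\le N$. Then Algorithm 1 has $\mathrm{Regret}(N)\le R$. Simultaneously for all losses $\ell$,*

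$$\mathrm{Viol}_\ell(N)\le5T^3\min\Big\{\Psi_\ell(N,\,WN/R;\,2),\ \ W\,\Psi_\ell(N,\,N/R;\,2)\Big\}.$$

The proof is in Appendix A.3. Theorems 1 and 2 differ by a factor $O(T^3W)$ and by a constant inside $\ell$. In this sense, one algorithm is optimal for the size of violations and for their number at every tolerance.

## 5 EXAMPLES

### 5.1 MATÉRN KERNELS

Consider all instances with horizon $T$ and width at most $W$ that satisfy Assumptions 2.1 and 2.2. Let $\mathsf V_\ell$ be the infimum of the worst-case $\mathrm{Viol}_\ell(N)$ over learners whose regret is at most $R$ on all of them.

**Theorem 3** (Matérn Trade-off). *Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$. Let $W\ge2T$ and $1\le R\le N/32$, and put $\rho=\max\{1,R/W\}$. The following hold with constants depending only on $k$ and $T$.*

*(a) For the total violation,*

$$\mathsf V_\ell\asymp\begin{cases}N^{1-\nu/d}\rho^{-1/2},&\nu<d/2,\\ (N/\rho)^{1-\nu/d},&d/2<\nu<d,\\ 1,&\nu>d.\end{cases}$$

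*At $\nu=d/2$ and $\nu=d$, the adjacent rates hold up to a factor $O(\log N)$.*

*(b) There is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and $\ell(v)=\mathbf 1\{v\ge\gamma\}$,*

$$\mathsf V_\ell\asymp\min\Big\{N,\ \gamma^{-d/\nu},\ \big(N/(\rho\gamma^2)\big)^{d/(2\nu+d)}\Big\}.$$

*All these lower bounds hold even if start states are independent and uniform on $\mathcal S$.*

The proof is in Appendix A.4. Uniform starts are the restart rule of LearnSEES when its initial set contains a safe action at every state. The hard instances also satisfy that paper's finiteness and connectivity assumptions. Their size may grow with $N$, so the theorem concerns guarantees that are uniform in $|\mathcal S|$.

For fixed $T$ and $W$ and for $\nu<d$, regret $O(\log N)$ forces total violation $\tilde\Omega(N^{1-\nu/d})$. Balancing the two quantities in part (a) does polynomially better. The minimax value of the larger of regret and total violation is

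$$\Theta\big(N^{\frac{2(d-\nu)}{3d}}\big)\quad\text{if }\nu<d/2,\qquad\qquad\Theta\big(N^{\frac{d-\nu}{2d-\nu}}\big)\quad\text{if }d/2<\nu<d.$$

Letting $\gamma\to0$ in part (b) shows that, with no tolerance, the worst-case number of violations is linear in $N$.

### 5.2 THE EXPLORATION SET OF LEARNSEES

LearnSEES adds a multiple of the posterior *variance* to the mean. Suppose a learner plays only pairs with $\mu_n+\alpha\sigma_n^2\le\epsilon$, where $\alpha>0$. In the notation of Lemma A.1, each violation in episode $n$ is at most

$$I_n\sigma_n-\alpha\sigma_n^2\le I_n^2/(4\alpha).$$

The total violation is therefore at most $T\|f\|^2/(4\alpha)$, for every kernel and every $N$. By Theorem 3(a), such a learner has linear worst-case regret for Matérn kernels with $\nu<d$. This exploration set and optimism lie at opposite ends of the trade-off.

### 5.3 UNKNOWN NORM

Norm bounds are difficult to obtain in practice (Fiedler et al., 2024). Suppose we replace $S_n$ by $\{e:\zeta_n(e)<\infty\}$, and put $\Gamma_N=\sup\sum_{j\le N}\varsigma_j^2$. Appendix A.3 shows that, for every $f\in\mathcal H$,

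$$\mathrm{Regret}(N)\le R\|f\|^2,\qquad\text{total violation}\le T\sqrt{\Gamma_N}\,\big(T\sqrt{WN/R}+\|f\|\big).\tag{3}$$

For Matérn kernels with $\nu<d/2$, equation (8) gives $\Gamma_N=O(N^{1-2\nu/d})$. When $R\ge W$, this variant attains the rate in Theorem 3(a) on the unit ball without using a norm bound.

## 6 CONCLUSION

With exact cost observations and known transitions and rewards, the functional $\Psi_\ell$ determines how much safety GP prediction can provide at a given regret. A quadratic penalty on occupancy measures attains this limit, up to the stated factors, for all violation losses together. We have not optimized the powers of $T$. The upper bounds do not cover noisy costs or unknown dynamics.

## A TECHNICAL APPENDICES

### A.1 AUXILIARY LEMMAS

The first lemma is the standard orthogonality of interpolation updates (Müller & Schaback, 2009), expressed through scores.

**Lemma A.1.** *Let $I_n=\|f_{n+1}-f_n\|$. Then $\sum_nI_n^2\le\|f\|^2$, and every safe pair has $\zeta_n(e)\le\|f\|$. If $e$ is played in episode $n$, then $|c(e)-\mu_n(e)|\le I_n\sigma_n(e)$. For such a pair:*

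1. *if $e$ is safe, then $\zeta_n(e)\le I_n$;*
2. *if $\zeta_n(e)<\infty$, then $c(e)-\epsilon\le(\zeta_n(e)+I_n)\sigma_n(e)$.*

*Proof.* The spaces $\mathcal H_n$ are nested, so the increments $f_{n+1}-f_n$ are orthogonal. This gives the first claim.

For $g\perp\mathcal H_n$, the reproducing property gives $|g(x_e)|\le\|g\|\sigma_n(e)$. Taking $g=f-f_n$ yields $|c(e)-\mu_n(e)|\le\|f\|\sigma_n(e)$. If $e$ is played, then $f_{n+1}(x_e)=f(x_e)$, so we may take $g=f_{n+1}-f_n$ instead. Both inequalities are trivial for pairs of known cost. The statements about scores now follow from (1). $\square$

**Lemma A.2.** *For any $x_1,\dots,x_K\in\mathcal X$, any $u_j\in[0,1]$, and any $N,m\ge1$,*

$$\sum_{j=1}^K\ell(bu_j\varsigma_j)\le\Big(1+\frac{2K}N+\frac2m\sum_ju_j^2\Big)\Psi_\ell(N,m;b).$$

*Proof.* Give index $j$ the weight $a_j=\max\{1/N,u_j^2/m\}\le1$. Split the sequence greedily into consecutive blocks of weight at most one. Two adjacent blocks have total weight greater than one, so there are at most $1+2\sum_ja_j$ blocks.

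Each block satisfies the constraints in Definition 4.1. Removing observations from earlier blocks can only increase posterior standard deviations. Each block therefore contributes at most $\Psi_\ell(N,m;b)$. $\square$

### A.2 PROOF OF THEOREM 1

**Ring instances.** Place finitely many states, called *sites*, on a directed cycle, with $T-1$ other states between consecutive sites. There are $J+1$ actions, and each moves one step along the cycle. At a site, actions $1,\dots,J$ are *risky* and have reward one. All other pairs have reward zero and a known safe cost.

The width is $T(J+1)$, and each episode can act at exactly one site. Each site has a type in $\{1,\dots,K\}$, and an episode has the type of its site.

We use random instances indexed by independent variables $\omega_1,\dots,\omega_K$. Here $\omega_j=0$ with probability $1-q_j$, and otherwise $\omega_j$ is uniform on $\{1,\dots,J\}$. In an episode of type $j$, risky action $a$ has cost

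$$\epsilon-v_j\quad\text{if }a=\omega_j,\qquad\qquad\epsilon+v_j\quad\text{otherwise},\tag{4}$$

where $v_j>0$. The ring, the features and the prior mean do not depend on $\omega$.

The *seed* consists of all other randomness, including the learner's. A run is a function of $\omega$ and the seed. On histories inconsistent with $\|f\|\le1$, define the learner arbitrarily.

**Lemma A.3.** *Let $L=\sum_j\ell(v_j)>0$. Suppose the following hold for each $j$.*

*(i) If the run with $\omega_j=0$ never plays risky action $a$ in an episode of type $j$, then changing $\omega_j$ to $a$ leaves the episodes of type $j$ unchanged.*

*(ii) There is an event $H_j$ of probability at least $3/4$, determined by the seed and $(\omega_i)_{i\ne j}$, on which $\|f\|\le1$ and at least $n_j$ episodes have type $j$.*

*(iii) $n_j\ge J$ and $q_j=8R\ell(v_j)/(Ln_j)\le1/2$.*

*If a learner has regret at most $R$ for every $\omega$ with $\|f\|\le1$, then $\mathrm{Viol}_\ell(N)\ge JL/16$ for one such $\omega$.*

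*Proof.* Consider the run obtained by setting $\omega_j=0$. Let $U_j$ be the event that this run makes at most $J/4$ risky plays in episodes of type $j$. Neither $U_j$ nor $H_j$ depends on $\omega_j$.

Condition on the seed and $(\omega_i)_{i\ne j}$, and suppose $U_j\cap H_j$ holds. With probability at least $3q_j/4$, the variable $\omega_j$ is a risky action not used in those plays. By (i), the actual run then earns zero in at least $n_j-J/4\ge3n_j/4$ episodes of type $j$.

When $\omega_j\ne0$, an episode of type $j$ has $V^*=1$, so its regret equals its probability of earning zero. All other regret terms are nonnegative. Averaging over the instances with $\|f\|\le1$ gives

$$R\ge\frac9{16}\sum_jq_jn_j\,\mathbb P(U_j\cap H_j)\ge\frac{4R}L\sum_j\ell(v_j)\,\mathbb P(U_j\cap H_j).$$

Thus the last sum is at most $L/4$.

On $(H_j\setminus U_j)\cap\{\omega_j=0\}$, the learner incurs more than $J/4$ violations of size $v_j$. Its expected loss, restricted to the event $\|f\|\le1$, is therefore at least

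$$\sum_j(1-q_j)\frac J4\,\ell(v_j)\,\mathbb P(H_j\setminus U_j)\ge\frac J8\Big(\frac{3L}4-\frac L4\Big)=\frac{JL}{16}.\qquad\square$$

**Proof of Theorem 1.** Put $b=1/9$. Take any $(x_j,u_j)_{j\le K}$ feasible for $\Psi_\ell(N/4,N/(8R);b)$ with positive objective. If there is none, Lemma A.2 shows that the claimed bound is zero. Delete the indices that contribute zero, which can only increase the remaining $\varsigma_j$. Set $v_j=bu_j\varsigma_j>0$ and $L=\sum_j\ell(v_j)$.

Apply Gram–Schmidt to $k(x_1,\cdot),\dots,k(x_K,\cdot)$. This gives orthonormal functions $g_1,\dots,g_K$ with $g_j(x_j)=\varsigma_j$ and $g_i(x_j)=0$ for $i>j$. Take $J=1$ and

$$f=-2b\sum_{i=1}^K\omega_iu_ig_i.$$

For each $j$ and each $w\in\{0,1\}^{j-1}$, create a site $(j,w)$ of type $j$. Its risky pair has feature $x_j$ and prior mean

$$\epsilon+v_j+2b\sum_{i<j}w_iu_ig_i(x_j).$$

At the site $(j,\omega_{<j})$, the cost is $\epsilon+(1-2\omega_j)v_j$, as (4) requires.

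Let $n_j=\lceil2Ru_j^2+16R\ell(v_j)/L\rceil$ and define $q_j$ as in (iii), which then holds. We have

$$\sum_jn_j\le K+2R\sum_ju_j^2+16R\le N/4+N/4+N/2=N.$$

For $j=1,\dots,K$ in order, start $n_j$ episodes at $(j,\omega_{<j})$, extending the last block to reach $N$ episodes. Repeating an item in blocks is a device from apple-tasting lower bounds (Helmbold et al., 2000). Until block $j$ ends, the observations depend on $\omega_j$ only through a risky play in that block. This proves (i).

Since $n_i\ge2Ru_i^2$, we have $\sum_iq_iu_i^2\le4$. By Markov's inequality, the event $H_j=\{\sum_{i\ne j}\omega_iu_i^2\le16\}$ has probability at least $3/4$. On this event, $\|f\|^2\le4b^2\cdot17<1$. This proves (ii).

Lemma A.3 gives violation at least $L/16$. Finally, take the supremum over sequences and use Lemma A.2, which gives

$$\Psi_\ell(N,N/R;b)\le25\,\Psi_\ell(N/4,N/(8R);b).\qquad\square$$

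### A.3 PROOF OF THEOREM 2

Put $\kappa=R/T$. Write $\mathbb E_n$ for expectation given the history and $s_{n,1}$. Define

$$\tilde r(z)=r(z)-\kappa\,\zeta_n(z)^2\lambda_n(z)/\Lambda(z).$$

By first-order optimality in (2), $\lambda_n$ maximizes $\sum_z\lambda(z)\tilde r(z)$ over $\mathcal D_n$.

**Regret.** Let $\lambda^*$ be the occupancy measure of an optimal safe policy. By Lemma A.1, $\lambda^*\in\mathcal D_n$. It vanishes on unsafe pairs and is bounded by $\Lambda$. Hence

$$V^*-V^{\pi_n}\le\kappa\sum_z\frac{\lambda^*(z)-\lambda_n(z)}{\Lambda(z)}\,\zeta_n(z)^2\lambda_n(z)\le\kappa\sum_{z\text{ safe}}\zeta_n(z)^2\lambda_n(z).$$

The last sum is the expected sum of squared scores of the safe pairs played. By Lemma A.1, it is at most $T\,\mathbb E_nI_n^2$. This bound is nonnegative, so it also controls the positive part. Summing over episodes gives

$$\mathrm{Regret}(N)\le R\,\mathbb E\sum_nI_n^2\le R\|f\|^2.\tag{5}$$

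**Scores of played pairs.** We claim that $\kappa\zeta_n(z)^2\lambda_n(z)/\Lambda(z)\le T$ for every $z$. Otherwise $\lambda_n(z)>0$ and $\tilde r(z)<1-T$. At most $T-1$ steps follow $z$, and each has $\tilde r\le1$. Stopping instead of playing $z$ would then strictly increase the expected sum of $\tilde r$, a contradiction.

Let $\alpha_n$ be the largest score played in episode $n$, or zero if no pair is played. The claim gives

$$\mathbb E_n\alpha_n^2\le\sum_z\lambda_n(z)\zeta_n(z)^2\le\frac T\kappa\sum_z\Lambda(z)\le\frac{T^2W}R.\tag{6}$$

**Violation.** From each episode containing a violation, select a played pair $e_n$ of largest cost. It has a feature, because pairs of known unsafe cost have infinite score. Let $\hat\varsigma_n$ be the posterior standard deviation at $x_{e_n}$ given only the previously selected features. Then $\sigma_n(e_n)\le\hat\varsigma_n$. By Lemma A.1, the loss in this episode is at most

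$$T\,\ell\big((\alpha_n+I_n)\hat\varsigma_n\big).\tag{7}$$

Put $u_n=(\alpha_n+I_n)/2\in[0,1]$. By (6) and Lemma A.1, $2\,\mathbb E\sum_nu_n^2\le NT^2W/R+1$. Apply Lemma A.2 to the selected sequence on each sample path, and take expectations. For every $m\ge1$,

$$\mathrm{Viol}_\ell(N)\le T\Big(3+\frac{NT^2W/R+1}m\Big)\Psi_\ell(N,m;2).$$

Since $W\ge1$, the choices $m=WN/R$ and $m=N/R$ prove the theorem. $\square$

**Proof of (3).** For the variant in Section 5.3, safe pairs have finite score for every $f\in\mathcal H$. Equations (5)–(7) therefore remain valid. With $\ell(v)=v$, Cauchy–Schwarz bounds the sum of (7) by $T\sqrt{\Gamma_N}\big((\sum_n\alpha_n^2)^{1/2}+\|f\|\big)$. Jensen's inequality and (6) complete the proof. $\square$

### A.4 PROOF OF THEOREM 3

Constants below depend only on $k$ and $T$. We use two standard facts (Wu & Schaback, 1993; Kanagawa et al., 2018).

- The Matérn space on $\mathbb R^d$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.
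- For each $n\ge1$, exact observations on a suitable grid of at most $n$ points in $\mathbb R^d$ leave posterior standard deviation at most $Cn^{-\nu/d}$ throughout $[0,1]^d$.

**Decay along arbitrary sequences.** For any sequence in $[0,1]^d$, let $\varsigma_{(K)}$ be the $K$-th largest of the $\varsigma_j$. We claim that

$$\varsigma_{(K)}\le CK^{-\nu/d}.\tag{8}$$

Estimates of this kind are known in greedy interpolation (Santin et al., 2024); we include a proof. Let $G$ be the kernel matrix of the $K$ points with the largest $\varsigma_j$. Its determinant is the product of their successive conditional variances, so $\det G\ge\varsigma_{(K)}^{2K}$.

Projection onto the span of the kernel functions at the grid points splits $G$ into two positive semidefinite matrices. One has rank at most $n$, and the other has trace at most $CKn^{-2\nu/d}$. For $i\ge2$, take $n=\lfloor i/2\rfloor$. By Weyl's inequality, the $i$-th largest eigenvalue of $G$ is at most $CKi^{-1-2\nu/d}$. The same holds for $i=1$ because $\operatorname{tr}G\le K$. Multiplying these bounds and using $K!\ge(K/e)^K$ gives $\det G\le(CK^{-2\nu/d})^K$, which proves (8).

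**Upper bounds.** Put $m=N/\rho=\min\{N,WN/R\}$. Since $\sum_ju_j^2\le N$ always holds in Definition 4.1, Theorem 2 gives $\mathsf V_\ell\le5T^3\Psi_\ell(N,m;2)$.

For the total violation, use $u_j\le1$ on the $\lfloor m\rfloor$ largest deviations and Cauchy–Schwarz on the rest:

$$\sum_ju_j\varsigma_j\le C\sum_{j\le m}j^{-\nu/d}+C\sqrt m\,\Big(\sum_{m<j\le N}j^{-2\nu/d}\Big)^{1/2}.$$

Evaluating the sums gives the upper bounds in (a). At $\nu=d/2$ the result is $O(\sqrt{m\log(e\rho)})$, and at $\nu=d$ it is $O(\log m)$.

For (b), suppose $K\le N$ indices satisfy $2u_j\varsigma_j\ge\gamma$. Order them by decreasing $\varsigma_j$. By (8), the $i$-th has $u_j\ge c\gamma i^{\nu/d}$. The constraint $u_j\le1$ gives $K\le C\gamma^{-d/\nu}$. The constraint $\sum_ju_j^2\le m$ gives $\gamma^2K^{1+2\nu/d}\le Cm$.

**Lower bounds.** We show that there is $c_1>0$ such that, for every integer $1\le M\le N/32$ and every $\gamma>0$,

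$$\gamma^2M^{2\nu/d}(1+\rho M/N)\le c_1\quad\Longrightarrow\quad\mathsf V_\ell\ge M\ell(\gamma)/32.\tag{9}$$

Assume $\ell(\gamma)>0$. Put $J=\min\{M,\lfloor W/T\rfloor-1\}$ and $K=\lfloor M/J\rfloor$, so that $M/2\le KJ\le M$. Use a ring with $J$ risky actions and one site of each of the $K$ types. Its width is at most $W$. Independent uniform start states give independent uniform types.

We use disjoint bumps, as in Bull (2011). Give the risky pairs features $x_{j,a}$ at mutual distance at least $3\eta$, where $\eta\asymp M^{-1/d}$ and $\eta\le1$. Fix a smooth function $\phi$ supported in the unit ball with $\phi(0)=1$, and set $\phi_{j,a}(x)=\phi((x-x_{j,a})/\eta)$.

For each fixed integer $i\ge0$, a sum of $p$ of these bumps has squared $H^i$ norm at most $C_ip\,\eta^{d-2i}$. Interpolating between $i=0$ and an integer above $\nu+d/2$ bounds its squared $\mathcal H$ norm by $CpM^{2\nu/d}$.

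Give all risky pairs the prior mean $\epsilon+\gamma$, and set

$$f=-2\gamma\sum_{j:\,\omega_j\ne0}\phi_{j,\omega_j}.$$

Then (4) holds with $v_j=\gamma$. Changing $\omega_j$ from $0$ to $a$ changes only the cost of action $a$ at site $j$, so condition (i) of Lemma A.3 holds. Take $n_j=N/(2K)\ge J$ and $q_j=16R/N\le1/2$, which gives (iii).

Let $H_j$ be the event that type $j$ occurs at least $n_j$ times and that at most $128RK/N$ of the other $\omega_i$ are nonzero. By Chebyshev's and Markov's inequalities,

$$\mathbb P(H_j^c)\le4K/N+1/8\le1/4.$$

If $K=1$, then $RK/N\le1/32$. If $K\ge2$, then $J=\lfloor W/T\rfloor-1\ge W/(3T)$, so $RK/N\le3T\rho M/N$. In both cases, on $H_j$,

$$\|f\|^2\le C\gamma^2M^{2\nu/d}(1+\rho M/N)\le1$$

if $c_1$ is small enough. Thus (ii) holds. Lemma A.3 gives violation at least $JK\ell(\gamma)/16$, which proves (9).

For (a), take the largest $\gamma$ allowed by (9). The choices $M=\lfloor N/32\rfloor$, $M=\lfloor N/(32\rho)\rfloor$ and $M=1$ give lower bounds of order $N^{1-\nu/d}\rho^{-1/2}$, $(N/\rho)^{1-\nu/d}$ and $1$, respectively.

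For (b), let $D$ be the minimum in the statement, and take $M=\max\{1,\lfloor c_2D\rfloor\}$. If $c_2$ and $\gamma_0$ are small enough, then $M\le N/32$ and the hypothesis of (9) holds. Since $M\ge c_2D/2$, the result follows. $\square$
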